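\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Supporting hyperplanes and the de la Garza phenomenon:\\ a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on the number of support points simplify the search for an optimal design, but few are available for models with several factors. The main theorem of Dette, Liu and Yue (2020) asserts that, in a model with $k$ parameters, the support points of an optimal design define at most $k$ different supporting hyperplanes of a certain convex set.

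This paper shows that the bound $k$ is false for every $k\ge2$, so the theorem has no proof at its stated strength. We derive its other assertions from a single separation argument, without duality theory or the equivalence theorem. The correct bound is $k(k+1)/2$. It holds for a suitably chosen optimal design and is attained for every $k$. The bound $k$ is recovered, again for a suitable optimal design, in problems that are invariant under changes of sign.
\end{abstract}

\section{Introduction}\label{sec1}

An optimal design is much easier to compute if its support is known in advance to be small. The classical result of this type is due to \citet{Garza1954}: in polynomial regression with $k$ parameters, $k$ points suffice. \citet{Yang2010} and \citet{DM2011}, among others, found the same phenomenon in many nonlinear models with one factor. For an arbitrary model, Carath\'eodory's theorem gives an optimal design with at most $k(k+1)/2$ points \citep[see][Chapter 8]{Puke1993}, and \citet{HFR2023} refined this bound in terms of a rank.

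\citet{DLY2020}, abbreviated DLY below, proposed a geometric approach for any number of factors. They attach a hyperplane in $\R^k$ to each support point of an optimal design. Their Theorem 2.1 states that these hyperplanes support a certain convex set, that regression vectors with the same hyperplane have the same length, and that there are at most $k$ different hyperplanes. All our references to DLY concern the arXiv version of March 2020. We have not examined the text of the later journal version.

The aim of the present paper was a simpler proof of that theorem. This cannot be achieved in full, because the third assertion is false. It already fails if the unit square in the first example of DLY is replaced by the rectangle $[0,1]\times[0,2]$. We therefore give a short proof of the first two assertions and determine the sharp replacement for the third. The proof needs no polar functions, dual problem, equivalence theorem or optimization over the orthogonal group. It also covers singular information matrices and non-compact design spaces.

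The tools are classical. Obtaining a quadratic form that is maximal on the support by separation goes back to the work on admissibility of \citet{Elfving1959} and \citet{KS1966}; see also \citet[Chapter 10]{Puke1993}. Averaging over a group is a standard device \citep[Chapter 13]{Puke1993}. It is also known that $k(k+1)/2$ \emph{points} may be needed; compare \citet{Gruber1988} on the contact points of minimal ellipsoids. Our contribution is the refutation of the bound on the number of \emph{hyperplanes}, together with its sharp repair. We are not aware of an earlier correction.

Section \ref{sec2} contains the counterexample and the corrected theorem. In Section \ref{sec3} we show how invariance lowers the bound and that all the resulting bounds are attained. Section \ref{sec4} treats the consequences drawn in DLY and some weaker readings of their statement. The theorems are proved in Section \ref{sec5}.

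\section{Optimal designs and their supporting hyperplanes}\label{sec2}

Consider the linear model
\begin{equation}\label{LM}
y=f^\top(x)\theta+\varepsilon,\qquad x\in\X\subset\R^q,\quad \theta\in\R^k .
\end{equation}
The $k$ components of $f$ are assumed to be linearly independent, which means that the induced design space $\F=\{f(x):x\in\X\}$ spans $\R^k$. A design $\xi$ is a probability measure with weights $w_i>0$ at finitely many points $x_i\in\X$, and its information matrix is
\[
M(\xi)=\sum_i w_i f(x_i)f^\top(x_i).
\]
These matrices form a convex set $\mathcal M$. We write $\mathrm{Sym}(k)$, $\mathrm{NND}(k)$ and $\mathrm{PD}(k)$ for the symmetric, nonnegative definite and positive definite $k\times k$ matrices, and $C\le D$ if $D-C\in\mathrm{NND}(k)$.

An \emph{information function} $\phi:\mathrm{NND}(k)\to[0,\infty)$ is non-constant, positively homogeneous, super-additive and upper semi-continuous (the last property will not be used). A design is \emph{$\phi$-optimal} if it maximizes $\phi(M(\xi))$. The main examples are the matrix means $\phi_p$, $-\infty\le p\le1$, that is, the power means of the eigenvalues. The case $\phi_0=\det^{1/k}$ is $D$-optimality.

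For an orthogonal matrix $Z=(z_1,\dots,z_k)$ put
\begin{align*}
P_Z(x)&=\big((z_1^\top f(x))^2,\dots,(z_k^\top f(x))^2\big)^\top,\\
H_Z(x)&=\{\lambda\in\R^k: P_Z^\top(x)\lambda=1\},\\
\cP_Z&=\{\lambda\in[0,\infty)^k: P_Z^\top(x)\lambda\le1\ \text{ for all }x\in\X\}.
\end{align*}
The convex set $\cP_Z$ is called a polytope in DLY. If $f(x)\neq0$, then $H_Z(x)$ is a hyperplane, and it supports $\cP_Z$ exactly when it meets $\cP_Z$. The statement under discussion is the following.

\begin{claim}[DLY, Theorem 2.1]
For every $\phi$-optimal design with support points $x_1^*,\dots,x_n^*$ there is an orthogonal matrix $Z$ such that $H_Z(x_1^*),\dots,H_Z(x_n^*)$ are supporting hyperplanes of $\cP_Z$, at most $k$ of which are different. If two support points have the same hyperplane, their regression vectors have the same length.
\end{claim}

The last sentence holds for every orthogonal $Z$. A hyperplane determines its equation once the right-hand side is fixed to be $1$, and the coordinates of $P_Z(x)$ add up to $\|Z^\top f(x)\|^2=\|f(x)\|^2$. Hence, for non-zero $f(x)$ and $f(x')$,
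\begin{equation}\label{length}
H_Z(x)=H_Z(x')\iff P_Z(x)=P_Z(x')\ \Longrightarrow\ \|f(x)\|=\|f(x')\|.
\end{equation}
The Claim thus allows at most $k$ different lengths on the support. But rescaling the regression functions changes the lengths and does not change the $D$-optimal designs. This leads to a counterexample.

\begin{example}\label{ex1}
Let $k=2$ and $f(x)=(x_1,x_2)^\top$ on $\X=[0,1]\times[0,2]$. Let $\xi^*$ have weight $1/3$ at each of $(1,0)$, $(0,2)$ and $(1,2)$. Then
\[
M(\xi^*)=\frac13\begin{pmatrix}2&2\\2&8\end{pmatrix},\qquad
f^\top(x)M^{-1}(\xi^*)f(x)=2x_1^2-x_1x_2+\tfrac12x_2^2 .
\]
This strictly convex function vanishes at the origin and equals $2$ at the other three vertices of $\X$. It is therefore smaller than $2$ off the support of $\xi^*$. The three matrices $f(x)f^\top(x)$ at the support points are linearly independent. By Lemma \ref{lemD} in Section \ref{sec5}, $\xi^*$ is the unique $D$-optimal design.

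The squared lengths of its regression vectors are $1$, $4$ and $5$. By \eqref{length}, the support points define three different hyperplanes for \emph{every} orthogonal matrix $Z$. As $3>k$, the Claim is false.
\end{example}

The following result is what remains true in general.

\begin{theorem}\label{thm1}
Let $\phi$ be an information function, and let $\xi^*$ be a $\phi$-optimal design for model \eqref{LM} with support points $x_1^*,\dots,x_n^*$.
\begin{itemize}
\item[(a)] There are an orthogonal matrix $Z$ and a point $\lambda^*\in\cP_Z$ such that all of $H_Z(x_1^*),\dots,H_Z(x_n^*)$ are supporting hyperplanes of $\cP_Z$ at $\lambda^*$. Their intersection is the intersection of at most $k$ of them.
\item[(b)] If $H_Z(x_i^*)=H_Z(x_j^*)$, then $\|f(x_i^*)\|=\|f(x_j^*)\|$.
\item[(c)] Some design supported at no more than $k(k+1)/2$ of the points $x_i^*$ has information matrix $M(\xi^*)$. This design is $\phi$-optimal and defines at most $k(k+1)/2$ different hyperplanes.
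\end{itemize}
\end{theorem}

Parts (a) and (b) are the Claim with ``different'' replaced by ``linearly independent''. The distinction locates the error in Section 5.2 of DLY. It is argued there that at most $k$ constraints are effective at $\lambda^*$, and that the constraint of each support point must be one of them. In fact it need only be a linear combination of them. In Example \ref{ex1}, three different lines pass through the point $\lambda^*$ of the plane.

No stronger restriction on the support than (a) holds for all criteria. Indeed, suppose that the hyperplanes of a design $\xi$ have a common point $\lambda\in\cP_Z$. The information function $C\mapsto\tr(Z\diag(\lambda)Z^\top C)$ is then at most $1$ on $\mathcal M$ and equals $1$ at $M(\xi)$, so $\xi$ is optimal for it. The bound in (c) is attained for every $k$ (Theorem \ref{thm3} with $r=1$), and the passage to another design cannot be avoided (Section \ref{sec42}).

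\section{Invariance}\label{sec3}

In this section we give a condition under which the bound $k$ is valid. Let $\R^k=V_1\oplus\dots\oplus V_r$ be an orthogonal decomposition with $\dim V_b=k_b\ge1$. Let $G$ be the group of the $2^r$ matrices that act on each $V_b$ as plus or minus the identity. We call the design problem \emph{$G$-invariant} if
\begin{equation}\label{inv}
Q\F\subset\F\cup(-\F)\quad\text{and}\quad\phi(QCQ)=\phi(C)
\end{equation}
for all $Q\in G$ and $C\in\mathrm{NND}(k)$. The second condition holds for all matrix means, and both are automatic if $r=1$. Put
\[
d=\sum_{b=1}^r\frac{k_b(k_b+1)}2 .
\]

\begin{theorem}\label{thm2}
Suppose that the problem is $G$-invariant and has a $\phi$-optimal design. Then there are a $\phi$-optimal design and an orthogonal matrix $Z$ such that the support points define at most $d$ different hyperplanes $H_Z(x)$, all of which support $\cP_Z$. In particular, if $k_1=\dots=k_r=1$, this design satisfies the conclusion of the Claim.
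\end{theorem}

\begin{example}
Example 2.1 of DLY concerns the matrix means for $f(x)=(x_1,x_2)^\top$ on $[0,1]^2$. Let $V_1$ and $V_2$ be spanned by $(1,-1)^\top$ and $(1,1)^\top$. Up to sign, the elements of $G$ are the identity and the exchange of the two coordinates. So \eqref{inv} holds with $d=2$, which explains why only two hyperplanes are seen there. The rectangle in Example \ref{ex1} lacks this symmetry.
\end{example}

The bound $d$ cannot be lowered for any choice of the dimensions.

\begin{theorem}\label{thm3}
For all positive integers $k_1,\dots,k_r$ with sum $k$, there is a $G$-invariant $D$-optimal design problem that has a unique solution, whose support points define exactly $d$ different hyperplanes for every orthogonal matrix $Z$. In particular, taking $r=1$, the Claim fails for every $k\ge2$.
\end{theorem}

\section{Some further examples}\label{sec4}

We first show that the sufficient condition for the de la Garza phenomenon which DLY deduce from the Claim fails as well. We then show that two natural weakenings do not save the Claim, even in combination.

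\subsection{Weighted polynomial regression}

According to Theorem 2.2(b) of DLY, an optimal design with $k$ points exists whenever the vectors in $\F$ have pairwise different lengths. Their Example 2.2 applies this to polynomial regression with an increasing efficiency function on a compact subinterval of $[0,\infty)$. Consider
\[
f(x)=\frac{(1,x)^\top}{\sqrt{s(x)}},\qquad s(x)=\max\{40-8x,\ 12-x\},\qquad x\in[0,7].
\]
The efficiency function $1/s$ and the length $\|f\|$ are both strictly increasing. The design $\xi^*$ with weights $15/42$, $7/42$, $20/42$ at the points $0$, $4$, $7$ satisfies
\[
M(\xi^*)=\begin{pmatrix}1/8&3/4\\3/4&5\end{pmatrix},\qquad
f^\top(x)M^{-1}(\xi^*)f(x)=2\,\frac{x^2-12x+40}{s(x)} .
\]
The difference $s(x)-(x^2-12x+40)$ equals $x(4-x)$ on $[0,4]$ and $(x-4)(7-x)$ on $[4,7]$. It is nonnegative and vanishes only on the support. The matrices $f(x)f^\top(x)$ at the three support points are linearly independent, by the Vandermonde determinant. By Lemma \ref{lemD}, the three-point design $\xi^*$ is the only $D$-optimal design, although $k=2$.

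Consequently Theorem 2.2(b), Corollary 2.1 (with $N=1$) and the general assertion of Example 2.2 in DLY are false. The proof of their Theorem 4.1 on exponential regression rests on Theorem 2.2(b) and is therefore invalid; we do not decide whether that statement is true. Their Theorem 3.1 on conditional designs does not depend on the Claim.

\subsection{Regression on the circle}\label{sec42}

Example \ref{ex1} rules out the weakening in which the Claim is required only for \emph{some} optimal design. A second weakening would allow some of the $H_Z(x_i^*)$ to miss $\cP_Z$, and would count only those that support it. This makes no difference if all regression vectors have length one. In that case, for every $Z$, the point $(1,\dots,1)^\top$ belongs to $\cP_Z$ and to every $H_Z(x)$.

Let $f(x)=(\cos x,\sin x)^\top$ on $[0,\pi]$, and let $\xi_n$ be uniform on the points $\pi j/n$, $j=0,\dots,n-1$, where $n\ge2$. Then $M(\xi_n)=I/2$. Since $\phi_p(M)\le\tr(M)/2=1/2$ on $\mathcal M$, the design $\xi_n$ is optimal for every matrix mean. The vector $P_Z(x)$ determines $Z^\top f(x)$ up to the signs of its two coordinates, which leaves at most two antipodal pairs for $f(x)$. So at most two support points share a hyperplane. For every $Z$, the design $\xi_n$ thus defines at least $n/2$ different supporting hyperplanes, and no bound in terms of $k$ holds for all optimal designs.

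\subsection{Regression on six points of the sphere}

Finally we construct a model with $k=3$ whose \emph{unique} $D$-optimal design defines at least five different \emph{supporting} hyperplanes for every $Z$. Let $e_1,e_2,e_3$ be the standard basis. For the six unit vectors $u=(e_i\pm e_j)/\sqrt2$, $i<j$, the matrices $uu^\top$ form a basis of $\mathrm{Sym}(3)$ with average $I/3$. Let $u_1,\dots,u_6$ be unit vectors sufficiently close to these. Then the $u_iu_i^\top$ still form a basis, and $I/3=\sum_iw_iu_iu_i^\top$ with all $w_i>0$. Taking traces gives $\sum_iw_i=1$. By Lemma \ref{lemD}, these weights define the unique $D$-optimal design for $f(x)=x$ on $\X=\{u_1,\dots,u_6\}$.

We can choose the $u_i$ such that, for any two different pairs $\{i,j\}$, $\{l,m\}$ and any signs, the vectors $u_i\pm u_j$ and $u_l\pm u_m$ are neither parallel nor orthogonal. To see this, assume without loss of generality that $i\notin\{l,m\}$, and fix all vectors except $u_i$. Then $v=u_l\pm u_m\ne0$ is fixed, while $u_i\pm u_j$ moves on a sphere, which meets $\R v\cup v^\perp$ in a set of surface measure zero. By Fubini's theorem, almost every choice satisfies all of the finitely many conditions.

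Suppose now that $P_Z(u_i)=P_Z(u_j)$ with $i\ne j$. Then the non-zero vectors $Z^\top(u_i+u_j)$ and $Z^\top(u_i-u_j)$ have no non-zero coordinate in common. As there are only three coordinates, one of $u_i\pm u_j$ is parallel to a column of $Z$. Any two columns of $Z$ are equal or orthogonal, so this happens for at most one pair $\{i,j\}$. Hence there are at least five different hyperplanes. All of them support $\cP_Z$ at $(1,1,1)^\top$.

\section{Appendix: proofs}\label{sec5}

\subsection{Preliminaries}

We use two textbook facts on convex sets in a Euclidean space \citep[Sections 11 and 17]{Rock1970}.
\begin{itemize}
\item \emph{Separation.} If $A$ and $B$ are disjoint non-empty convex sets, there is a vector $N\neq0$ with $\langle N,a\rangle\le\langle N,b\rangle$ for all $a\in A$ and $b\in B$.
\item \emph{Carath\'eodory's theorem.} A convex combination of points in an affine space of dimension $m-1$ is a convex combination of at most $m$ of them.
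\end{itemize}
They are applied in $\mathrm{Sym}(k)$ with $\langle C,D\rangle=\tr(CD)$. The next lemma is needed only for the examples and Theorem \ref{thm3}. It is the easy half of the theorem of \citet{KW1960}, combined with a standard uniqueness criterion.

\begin{lemma}\label{lemD}
Let $\xi^*$ be a design with support points $x_i^*$ and positive definite information matrix $M$. Assume that $f^\top(x)M^{-1}f(x)\le k$ on $\X$, with strict inequality off the support, and that the matrices $f(x_i^*)f^\top(x_i^*)$ are linearly independent. Then $\xi^*$ is the unique $D$-optimal design.
\end{lemma}

\begin{proof}
For a design $\xi$ put $B=M^{-1/2}M(\xi)M^{-1/2}$. The inequality between the geometric and the arithmetic mean gives
\[
\Big(\frac{\det M(\xi)}{\det M}\Big)^{1/k}=(\det B)^{1/k}\le\frac{\tr B}{k}=\frac1k\int f^\top(x)M^{-1}f(x)\,\xi(dx)\le1 .
\]
If equality holds throughout, then $B=I$ and $\xi$ is concentrated on the points $x_i^*$. Linear independence then yields $\xi=\xi^*$.
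\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{sec52}

Write $M^*=M(\xi^*)$. Being nonnegative and super-additive, $\phi$ is monotone with respect to $\le$. Moreover $\phi(M^*)>0$. Indeed, $\phi(C)>0$ for some $C$, and $\mathcal M$ contains a positive definite matrix, a multiple of which dominates $C$.

If $M-M^*$ is positive definite, then $M\ge(1+\epsilon)M^*$ for some $\epsilon>0$, and so $\phi(M)>\phi(M^*)$. By optimality, the convex sets $\mathcal M-M^*$ and $\mathrm{PD}(k)$ are therefore disjoint. Separating them and passing to the closure of $\mathrm{PD}(k)$, we obtain a symmetric matrix $N\ne0$ with
\[
\tr\big(N(M-M^*)\big)\le\tr(ND)\qquad\text{for all }M\in\mathcal M,\ D\in\mathrm{NND}(k).
\]
The choice $M=M^*$, $D=uu^\top$ with $u\in\R^k$ shows that $N\ge0$. The choice $M=f(x)f^\top(x)$, $D=0$ shows that $f^\top(x)Nf(x)\le\tr(NM^*)$. Since $\F$ spans $\R^k$, this trace is positive, and we scale $N$ so that it equals $1$. The trace is also an average, with positive weights, of the numbers $f^\top(x_i^*)Nf(x_i^*)$. Hence
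\begin{equation}\label{contact}
f^\top(x)Nf(x)\le1\ \text{ for all }x\in\X,\quad\text{with equality at }x_1^*,\dots,x_n^* .
\end{equation}

Write $N=Z\diag(\lambda^*)Z^\top$ with $Z$ orthogonal and $\lambda^*\in[0,\infty)^k$. Then $f^\top(x)Nf(x)=P_Z^\top(x)\lambda^*$, so \eqref{contact} says that $\lambda^*$ lies in $\cP_Z$ and on every $H_Z(x_i^*)$. A consistent linear system in $k$ unknowns is equivalent to at most $k$ of its equations. This proves (a), and (b) is \eqref{length}.

By \eqref{contact}, the matrices $f(x_i^*)f^\top(x_i^*)$ lie in the affine space $\{C\in\mathrm{Sym}(k):\tr(NC)=1\}$ of dimension $k(k+1)/2-1$. Carath\'eodory's theorem gives (c). \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $\Pi_b$ be the orthogonal projection onto $V_b$, and define on $\mathrm{Sym}(k)$ the linear map
\[
\pi(C)=2^{-r}\sum_{Q\in G}QCQ=\sum_{b=1}^r\Pi_bC\Pi_b .
\]
Its range $S$ consists of the symmetric matrices that leave each $V_b$ invariant, and has dimension $d$. For $x\in\X$ and $Q\in G$ choose $x^Q\in\X$ with $f(x^Q)=\pm Qf(x)$. For a design $\xi$, let $\bar\xi$ be the design that divides the weight of each support point $x$ equally among the $x^Q$, $Q\in G$. Then $M(\bar\xi)=\pi(M(\xi))$. By \eqref{inv}, super-additivity and homogeneity, $\phi(M(\bar\xi))\ge\phi(M(\xi))$.

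Let $\xi$ be optimal, with support points $x_i$. Then $\bar\xi$ is optimal too. Let $N$ be the matrix provided by \eqref{contact} for $\bar\xi$. We obtain
\begin{equation}\label{avg}
\tr\big(N\pi(f(x)f^\top(x))\big)=f^\top(x)\pi(N)f(x)=2^{-r}\sum_{Q\in G}f^\top(x^Q)Nf(x^Q)\le1,
\end{equation}
with equality at every $x_i$. The matrices $\pi(f(x_i)f^\top(x_i))$ thus lie in an affine hyperplane of $S$. By Carath\'eodory's theorem there is a design $\eta$, supported at no more than $d$ of the $x_i$, with $\pi(M(\eta))=\pi(M(\xi))$. Hence $M(\bar\eta)=M(\bar\xi)$, and $\bar\eta$ is optimal.

Since $\pi(N)\in S$ is nonnegative definite, we can write $\pi(N)=Z\diag(\lambda^*)Z^\top$ with $\lambda^*\in[0,\infty)^k$ and an orthogonal matrix $Z$, each column of which lies in some $V_b$. Then $Qz_j=\pm z_j$ for all $j$ and $Q\in G$, and therefore $P_Z(x^Q)=P_Z(x)$. So $\bar\eta$ defines the same hyperplanes as $\eta$, and there are at most $d$ of them. By \eqref{avg}, they support $\cP_Z$ at $\lambda^*$. \qed

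\subsection{Proof of Theorem \ref{thm3}}

Divide $\{1,\dots,k\}$ into blocks of sizes $k_1,\dots,k_r$, and let $V_b$ be spanned by the standard basis vectors $e_j$ with $j$ in the $b$th block. Take $f(x)=x$ on
\[
\X=\{2^je_j:1\le j\le k\}\cup\{2^ie_i-2^je_j: i<j\text{ in the same block}\}.
\]
Each of these $d$ points lies in one of the spaces $V_b$, so \eqref{inv} holds for $\phi_0$. The matrices $xx^\top$, $x\in\X$, are linearly independent. Indeed, only the point $2^ie_i-2^je_j$ contributes to the off-diagonal entry $(i,j)$, and the points $2^je_j$ give multiples of the matrices $e_je_j^\top$.

Let $\xi^*$ give the weight $2/(k(k_b+1))$ to each of the $k_b(k_b+1)/2$ points in $V_b$. The weights add up to $\sum_bk_b/k=1$. Let $A_b$ be the $b$th diagonal block of $\diag(2,4,\dots,2^k)$, and let $J$ be the $k_b\times k_b$ matrix of ones. The matrix $M(\xi^*)$ is block diagonal with blocks
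\[
M_b=\frac{2}{k(k_b+1)}A_b\big((k_b+1)I-J\big)A_b,\qquad
M_b^{-1}=\frac k2A_b^{-1}(I+J)A_b^{-1}.
\]
The quadratic form of $I+J$ equals $2$ at each $e_j$ and at each $e_i-e_j$, $i\ne j$. Thus $x^\top M^{-1}(\xi^*)x=k$ for all $x\in\X$, and $\xi^*$ is the unique $D$-optimal design by Lemma \ref{lemD}. The squared lengths $4^j$ and $4^i+4^j$ of its $d$ support points are pairwise different. By \eqref{length}, so are their hyperplanes, for every orthogonal $Z$. \qed

\end{document}
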